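# A CONSTANT-STEP HYBRID STEEPEST DESCENT METHOD FOR A CLASS OF NON-AFFINE FIXED-POINT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Slavakis, Yamada and Ono proposed a hybrid steepest descent method (HSDM) that uses a constant step size $\lambda$ to minimize a composite convex loss over the fixed-point set of an *affine* mapping $T$. This paper extends their convergence theorem to nonlinear $T$. The requirement is that $\mathrm{Id}-T$ be the gradient of a smooth convex function which satisfies a flatness condition near its minimizers. Piecewise-affine proximal mappings in Euclidean spaces qualify, as do averages of projections onto intersecting convex sets. If a Lagrange multiplier exists, the iterates converge weakly to a solution, and their running averages have loss error and fixed-point residual $O(1/n)$. For firmly nonexpansive members of the class, the admissible parameters grow from $\alpha\in[1/2,1)$, $\lambda L<2(1-\alpha)$ to $\alpha\in(1/3,1)$, $\lambda L<(3-\alpha)/2$, where $\alpha$ is the averaging parameter and $L$ the smoothness constant. Examples show that the step-size bound is sharp, and that neither the gradient structure nor the flatness condition can be omitted.

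***Index Terms***— Hybrid steepest descent method, composite optimization, hierarchical optimization, nonexpansive mappings, constant step size.

## 1. INTRODUCTION

Let $\mathcal X$ be a real Hilbert space, and let $f,g$ be proper, convex and lower semicontinuous functions on $\mathcal X$, where $f$ has an $L$-Lipschitz gradient. Given a nonexpansive $T:\mathcal X\to\mathcal X$ with fixed-point set $\operatorname{Fix}T$, the task is

$$\min_{x\in\operatorname{Fix}T}\ F(x):=f(x)+g(x).\tag{1}$$

The constraint may be accessed only by evaluating $T$.

The original HSDM [21] accepts any nonexpansive $T$, but it needs a smooth, strongly convex loss and vanishing step sizes. Building on PG-EXTRA [13], Slavakis, Yamada and Ono [15] removed both requirements for $Tx=Qx+\pi$, with $Q$ symmetric and $0\preceq Q\preceq I$. With $T_\alpha:=\alpha T+(1-\alpha)\mathrm{Id}$, their method is

$$\begin{aligned}
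x_{1/2}&:=T_\alpha x_0-\lambda\nabla f(x_0),\qquad x_{n+1}:=\operatorname{Prox}_{\lambda g}(x_{n+1/2}),\\
x_{n+3/2}&:=x_{n+1/2}-[T_\alpha x_n-\lambda\nabla f(x_n)]+[Tx_{n+1}-\lambda\nabla f(x_{n+1})].
\end{aligned}\tag{2}$$

Their main result [15, Thm. 14] gives convergence in Euclidean spaces for $\alpha\in[1/2,1)$ and $\lambda L<2(1-\alpha)$, it being understood that the associated variational inequality is solvable.

Recursion (2) is quoted from the extended version [14], to which [15] refers for proofs. The display [15, (6)] omits the memory term, and the theorem has to be read with (2). Indeed, for $\mathcal X=\mathbb R$, $T=0$, $f(x)=-x$ and $g=0$, every second iterate of [15, (6)] equals $\lambda$, although $\operatorname{Fix}T=\{0\}$.

For non-affine constraints, primal-dual methods [5, 20] allow constant steps if the constraint is given as an explicit list of simple sets. In such explicit settings, averaging combined with a linearly growing penalty yields $O(1/n)$ bounds on loss and infeasibility [17, 18]. If $\operatorname{Fix}T$ is known only as the set of minimizers of another loss, (1) is a simple bilevel problem. The accelerated methods of [4, 10] then give $F$ a vanishing weight $n^{-\delta}$. Under quadratic growth of the inner loss and for $\delta\in(1,2)$, [4] proves weak convergence and a loss error $o(n^{\delta-2})$. The value $\delta=1$, which corresponds to the rate $1/n$, lies outside that convergence theorem.

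This paper extends (2) to a class of nonlinear mappings, described in Definition 2 by a gradient condition and a flatness condition. Assuming that a multiplier exists, Theorem 7 provides a constant step size, convergence of the whole sequence, and the rate $O(1/n)$ for its averages. No growth constant has to be known. The results of [4, 10] need no flatness and allow nonsmooth inner losses, so they are not contained in Theorem 7. Where both apply, Theorem 7 gives the faster rate for the loss.

The theorem also enlarges the parameter range of [15] up to the exact stability limit, for every $\alpha>1/3$. For affine $T$, this limit agrees with the bound of [2] when $f=0$, and with the bound of [8] for EXTRA-type methods when $\alpha=1/2$. The range $\alpha<1/3$ is not treated here; for affine $T$ and $f=0$, see [19].

Several ingredients come from earlier work. Malitsky [9] expressed the multiplier of a *linear* constraint through a running average of the iterates, obtained the corresponding rates, and used the variant of Opial's argument employed below. His analysis rests on identities for quadratic functions, which Lemma 11 replaces. Flatness conditions appear in the study of Nesterov's method [1, 16]. Subgradient inequalities between consecutive iterates are used in [2, 7].

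## 2. FLAT GRADIENT MAPPINGS AND THE VARIATIONAL-INEQUALITY PROBLEM

The metric projection onto a closed convex set $\mathcal C$ is denoted by $P_{\mathcal C}$, and the distance to it by $d(\cdot,\mathcal C)$. The statements of Secs. 2 and 3 are proved in Sec. 5.

**Fact 1** ([3, Thm. 18.15]). If $\psi$ is convex with an $\ell$-Lipschitz gradient, $\ell>0$, then for all $x,x'$,

$$\psi(x)\ge\psi(x')+\langle\nabla\psi(x'),x-x'\rangle+\tfrac1{2\ell}\|\nabla\psi(x)-\nabla\psi(x')\|^2 .$$

In particular, $\ell\langle\nabla\psi(x)-\nabla\psi(x'),x-x'\rangle\ge\|\nabla\psi(x)-\nabla\psi(x')\|^2$.

**Definition 2.** For $\sigma\in(0,2]$, the class $\mathfrak T_\sigma$ consists of the mappings $T:\mathcal X\to\mathcal X$ with the following two properties.

**(T1)** $\mathrm{Id}-T=\nabla\varphi$, where $\varphi$ is convex, has a $\sigma$-Lipschitz gradient, and attains its minimum value $0$.

**(T2)** There is a nondecreasing $\omega:[0,\infty)\to[0,1]$ with $\int_0^1\omega(r)\,dr/r<\infty$ such that

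$$\langle z-Tz,z-w\rangle\ge[2-\omega(\varphi(z))]\,\varphi(z),\qquad\forall z\in\mathcal X,\ \forall w\in\operatorname{Fix}T.$$

Under (T1), $T$ is nonexpansive and $\operatorname{Fix}T=\{\varphi=0\}$. Moreover, Fact 1 gives, for $w\in\operatorname{Fix}T$,

$$\varphi(z)\ge\tfrac1{2\sigma}\|z-Tz\|^2,\qquad \langle z-Tz,z-w\rangle\ge\varphi(z)+\tfrac1{2\sigma}\|z-Tz\|^2 .\tag{3}$$

Every proximal mapping with a fixed point satisfies (T1) with $\sigma=1$, where $\varphi$ is the Moreau envelope minus its minimum. By (3), the inequality in (T2) is automatic wherever $\omega=1$. Hence, the flatness condition (T2) concerns only points where $\varphi$ is small.

**Proposition 3.** The following mappings belong to $\mathfrak T_\sigma$.

(i) $Tx=Qx+\pi$, with $Q$ self-adjoint, $\|Q\|\le1$, $\|\mathrm{Id}-Q\|\le\sigma$ and $\operatorname{Fix}T\ne\emptyset$.

(ii) $T=\mathrm{Id}-\sum_{j=1}^J\theta_jK_j^*(\mathrm{Id}-P_{\mathcal C_j})K_j$, with $\theta_j>0$, bounded linear $K_j$ and closed convex $\mathcal C_j$, provided that $\bigcap_jK_j^{-1}(\mathcal C_j)\neq\emptyset$ and $\|\sum_j\theta_jK_j^*K_j\|\le\sigma$.

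(iii) Any $T$ on a Euclidean space which satisfies (T1) and is piecewise affine, *i.e.*, affine on each of finitely many closed convex polyhedra that cover $\mathcal X$.

(iv) Any $T$ which satisfies (T1) with $\varphi=\psi\circ K$, where $K:\mathcal X\to\mathbb R^m$ is bounded and linear, and $\psi$ is $C^3$ with a positive definite Hessian.

(v) Convex combinations of finitely many members of $\mathfrak T_\sigma$ that have a common fixed point.

Case (iii) includes the proximal mapping of any convex piecewise linear-quadratic function with a minimizer [12, Prop. 12.30]. It also includes gradient steps on Huber and squared-hinge losses. Case (iv) includes gradient steps on a logistic loss that has a minimizer, with a data matrix of arbitrary rank.

As in [15], a point $x_*\in\operatorname{Fix}T$ solves $\mathrm{VIP}(\nabla f+\partial g,\operatorname{Fix}T)$, or briefly *the VIP*, if some $\xi_*\in\partial g(x_*)$ satisfies $\langle\nabla f(x_*)+\xi_*,w-x_*\rangle\ge0$ for all $w\in\operatorname{Fix}T$. The existence of a multiplier is understood in the following sense.

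**Assumption 4.** There are $x_*\in\operatorname{Fix}T$, $\xi_*\in\partial g(x_*)$ and $\rho\ge0$ such that, for all $z$ in a neighborhood of $x_*$,

$$-\langle\nabla f(x_*)+\xi_*,z-x_*\rangle\le\rho\sqrt{\varphi(z)}.$$

**Proposition 5.** In cases (iii) and (iv) of Proposition 3, Assumption 4 holds whenever the VIP has a solution. In cases (i) and (ii), it holds whenever there is a Karush–Kuhn–Tucker point. This means that, for some $x_*\in\operatorname{Fix}T$ and $\xi_*\in\partial g(x_*)$, the vector $-\nabla f(x_*)-\xi_*$ lies in the range of $(\mathrm{Id}-Q)^{1/2}$ in case (i), or equals $\sum_jK_j^*v_j$ with $v_j$ normal to $\mathcal C_j$ at $K_jx_*$ in case (ii).

The setting of [15] falls under case (iii), so Assumption 4 adds no restriction there.

## 3. ALGORITHM, CONVERGENCE GUARANTEES AND RATES

Recursion (2) accumulates the residuals $x_\nu-Tx_\nu$ of all past iterates. The following scheme averages the iterates first and then evaluates the residual.

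**Algorithm 1.** Choose $\alpha\in[1/3,1)$, $\lambda>0$ and $x_0\in\mathcal X$. Set

$$\beta:=1-\alpha,\qquad\gamma:=\tfrac{3\alpha-1}2,\qquad t_n:=n+\tfrac12,\qquad z_0:=x_0 .$$

For $n\ge0$, compute

$$y_n:=\beta t_n(z_n-Tz_n),\tag{4a}$$
$$x_{n+1/2}:=T_\gamma x_n-\lambda\nabla f(x_n)-y_n,\tag{4b}$$
$$x_{n+1}:=\operatorname{Prox}_{\lambda g}(x_{n+1/2}),\tag{4c}$$
$$z_{n+1}:=\big(t_nz_n+\tfrac32x_{n+1}-\tfrac12x_n\big)/t_{n+1}.\tag{4d}$$

An iteration costs one gradient, one proximal step and at most two evaluations of $T$. Only $x_n$ and $z_n$ are carried to the next iteration. By induction, $z_n$ is the running average

$$z_n=\frac1{t_n}\Big(\sum_{\nu=1}^nx_\nu+\tfrac12x_n\Big).\tag{5}$$

**Proposition 6.** If $T$ is affine, Algorithm 1 and (2) generate the same sequence $(x_n)$.

**Theorem 7.** Let $T\in\mathfrak T_\sigma$, let Assumption 4 hold, and suppose that $\alpha\in[1/3,1)$ and $\lambda>0$ satisfy

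$$2\lambda L+(1+\alpha)\sigma<4.\tag{6}$$

Let $F_*$ be the optimal value of (1). Then the following hold for every $x_0$.

(i) The sequence $(z_n)$ converges weakly to a point $x_\infty$ which solves both (1) and the VIP, and

$$|F(z_n)-F_*|=O(1/n),\qquad\|z_n-Tz_n\|=O(1/n),\qquad\varphi(z_n)=O(1/n^2).$$

(ii) If $\alpha>1/3$, then $(x_n)$ converges weakly to $x_\infty$. Moreover, $F(x_n)\to F_*$ and $\sum_n\|x_n-Tx_n\|^2<\infty$.

Together with Propositions 3 and 5, the choice $\sigma=1$ gives the next statement. By Proposition 6, it contains [15, Thm. 14].

**Corollary 8.** Let $\mathcal X$ be Euclidean, let $T$ be a piecewise-affine proximal mapping, and let the VIP have a solution. If $\alpha\in(1/3,1)$ and $\lambda L<(3-\alpha)/2$, then $(x_n)$ converges to a solution of the VIP, and the rates of Theorem 7 hold.

At $\alpha=1/2$, the bound on $\lambda L$ rises from $1$ to $5/4$. As $\alpha\to1$, it tends to $1$, whereas the bound of [15] tends to $0$.

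## 4. TESTS OF THE HYPOTHESES

The hypotheses of Theorem 7 are tested on problems that can be analyzed exactly.

**Proposition 9.** Fix $\alpha\in[1/3,1)$ and $\lambda>0$. In each of the following situations, there is a problem with $g=0$ and a solvable VIP for which $(x_n)$ does not converge.

(i) $\sigma\in(0,2]$ and $L\ge0$ are any numbers that violate (6), while $T\in\mathfrak T_\sigma$ and Assumption 4 holds.

(ii) $f=0$, and $T$ is linear and firmly nonexpansive but not symmetric.

(iii) (T1), Assumption 4 and (6) hold, but (T2) is not required.

### 4.1. Step size and symmetry

Let $\mathcal X$ be $\mathbb R$ or $\mathbb C\cong\mathbb R^2$, and take $Tx=(1-s)x$, $f(x)=L|x|^2/2$ and $x_0\ne0$. Put $q:=1-\lambda L-\alpha s$. By Proposition 6,

$$x_1=qx_0,\qquad x_{n+2}=(2-\lambda L-s)x_{n+1}-qx_n .$$

If $\mu_1,\mu_2$ are the roots of $\chi(\mu):=\mu^2-(2-\lambda L-s)\mu+q$, then

$$x_{n+1}-\mu_2x_n=\mu_1^n\,\mu_2(\mu_1-1)x_0 .$$

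Thus $(x_n)$ cannot converge if $|\mu_1|\ge1$, $\mu_1\neq1$ and $\mu_2\ne0$.

For (i), take $s=\sigma$. Then $\chi(-1)=4-2\lambda L-(1+\alpha)\sigma\le0$, so there is a root $\mu_1\le-1$. If $\mu_2$ were $0$, then $q=0$ and $\mu_1=1-\beta\sigma>-1$, a contradiction. Assumption 4 holds with $x_*=0$ and $\rho=0$.

For (ii), take $L=0$ and $s=\epsilon(1+\mathrm i)$ with $0<\epsilon\le1/2$. Since $\operatorname{Re}s\ge|s|^2$, $T$ is firmly nonexpansive. The roots are

$$1\pm(\sqrt2\beta\epsilon)^{1/2}e^{-3\pi\mathrm i/8}+O(\epsilon).$$

For small $\epsilon$, both are nonzero and one has modulus larger than $1$. ∎

### 4.2. Flatness

For (iii), let $\mathcal X=\mathbb R^2$, $\mathcal K:=\{(k_1,k_2):k_1\le-k_2^2/2\}$, $T:=\mathrm{Id}-P_{\mathcal K}$ and $f(u,v):=-v$. Property (T1) holds with $\sigma=1$ and

$$\varphi(z)=\max_{k\in\mathcal K}\{\langle k,z\rangle-\tfrac12\|k\|^2\}.$$

Condition (6) holds because $L=0$. For $|u|,|v|\le1$, the choice $k_2=4v/9$, $k_1=-k_2^2/2$ gives $\varphi(u,v)\ge vk_2-\frac98k_2^2=\frac29v^2$. Hence, Assumption 4 holds at $x_*=0$.

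Write $x_n=(u_n,v_n)$. By (4) and the convexity of $\mathcal K$,

$$x_n-x_{n+1}+(0,\lambda)=\gamma P_{\mathcal K}x_n+\beta t_nP_{\mathcal K}z_n\in(\gamma+\beta t_n)\mathcal K,$$

that is,

$$u_{n+1}-u_n\ge\frac{(\lambda+v_n-v_{n+1})^2}{2(\gamma+\beta t_n)}.$$

If $(v_n)$ converges, the right-hand side is asymptotic to $\lambda^2/(2\beta n)$, and $u_n\to\infty$. So $(x_n)$ converges from no starting point. ∎

## 5. PROOFS

### 5.1. Propositions 3, 5 and 6

*Proof of Proposition 3.* (i) For any $w\in\operatorname{Fix}T$, one has $\varphi(z)=\frac12\langle(\mathrm{Id}-Q)(z-w),z-w\rangle$. Thus (T2) holds with $\omega=0$.

(ii) Take $\varphi(z)=\frac12\sum_j\theta_jd(K_jz,\mathcal C_j)^2$. In the product space with weights $\theta_j$, its gradient has the form $K^*(\mathrm{Id}-P_{\mathcal C})K$ with $\|K\|^2\le\sigma$, which gives (T1). For $w\in\operatorname{Fix}T$, the projection inequality yields

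$$\langle K_jz-P_{\mathcal C_j}K_jz,\,K_jz-K_jw\rangle\ge d(K_jz,\mathcal C_j)^2 .$$

Thus (T2) holds with $\omega=0$.

(iii) On each polyhedron, $\varphi$ is a quadratic function bounded from below, so it attains its minimum there by the Frank–Wolfe theorem [6]. Let $r_0>0$ be smaller than all of these minima that are positive.

If $\varphi(z)<r_0$, then $z$ shares a polyhedron with some $w'\in\operatorname{Fix}T$. Therefore $\nabla\varphi(w'+r(z-w'))=r\nabla\varphi(z)$ for $r\in[0,1]$. Integration gives $2\varphi(z)=\langle\nabla\varphi(z),z-w'\rangle$. For any $w\in\operatorname{Fix}T$, monotonicity of $\nabla\varphi$ gives

$$\langle r\nabla\varphi(z),\,w'+r(z-w')-w\rangle\ge0 .$$

Dividing by $r$ and letting $r\downarrow0$ shows that $\langle\nabla\varphi(z),w'-w\rangle\ge0$. Hence $\langle\nabla\varphi(z),z-w\rangle\ge2\varphi(z)$. By (3), (T2) holds with $\omega=0$ on $[0,r_0)$ and $\omega=1$ elsewhere.

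(iv) Fix $w\in\operatorname{Fix}T$ and put $\tilde\psi(v):=\psi(Kw+v)-\langle\nabla\psi(Kw),v\rangle$. Then $\tilde\psi(0)=0$ and $\nabla\tilde\psi(0)=0$. Since $K^*\nabla\psi(Kw)=0$, one has $\varphi(z)=\tilde\psi(v)$ for $v=K(z-w)$.

Choose $\tau,R>0$ such that $\tilde\psi(v)\ge\tau\|v\|^2$ for $\|v\|\le R$. By convexity, $\tilde\psi(v)>\tau R^2$ for $\|v\|>R$. In particular, $\operatorname{Fix}T=w+\ker K$, so neither $\tilde\psi$ nor $v$ depends on the choice of $w$. If $\varphi(z)\le\tau R^2$, Taylor's formula gives

$$\langle\nabla\varphi(z),z-w\rangle=\langle\nabla\tilde\psi(v),v\rangle=2\tilde\psi(v)+O(\|v\|^3)\ge2\varphi(z)-M\varphi(z)^{3/2}$$

for a constant $M$. Enlarge $M$ so that $M^2\tau R^2\ge1$. Then (T2) holds with $\omega(r)=\min\{1,M\sqrt r\}$.

(v) For positive weights $\theta_j$, take $\varphi=\sum_j\theta_j\varphi_j$ and $\omega(r)=\max_j\omega_j(r/\theta_j)$. ∎

*Proof of Proposition 5.* Let $(x_*,\xi_*)$ solve the VIP, and put $\zeta:=-\nabla f(x_*)-\xi_*$. Then $\langle\zeta,z-x_*\rangle\le\|\zeta\|\,d(z,\operatorname{Fix}T)$. It therefore suffices to show that $d(z,\operatorname{Fix}T)=O(\sqrt{\varphi(z)})$ near $x_*$.

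In case (iii), the graph of $(\mathrm{Id}-T)^{-1}$ is a finite union of polyhedra. Such a multifunction is locally upper Lipschitz [11], so $d(z,\operatorname{Fix}T)=O(\|z-Tz\|)$ whenever $z-Tz$ is small. Now use (3). In case (iv), $K$ has finite rank, so $d(z,\operatorname{Fix}T)=O(\|K(z-x_*)\|)$. Now use $\tilde\psi(v)\ge\tau\|v\|^2$.

In case (i), $\zeta=(\mathrm{Id}-Q)^{1/2}v$ gives $\langle\zeta,z-x_*\rangle\le\|v\|\sqrt{2\varphi(z)}$. In case (ii),

$$\langle v_j,K_j(z-x_*)\rangle\le\|v_j\|\,d(K_jz,\mathcal C_j)\le\|v_j\|\sqrt{2\varphi(z)/\theta_j},$$

and it remains to sum over $j$. ∎

*Proof of Proposition 6.* Since $T$ is affine, (5) gives

$$y_n=\beta\sum_{\nu=1}^n(x_\nu-Tx_\nu)+\tfrac\beta2(x_n-Tx_n).$$

Because $\gamma+\beta/2=\alpha$, (4b) becomes

$$x_{n+1/2}=T_\alpha x_n-\lambda\nabla f(x_n)-\beta\sum_{\nu=1}^n(x_\nu-Tx_\nu).$$

For $n=0$, this is the initialization in (2). Subtracting consecutive instances and using $T_\alpha-\beta(\mathrm{Id}-T)=T$ gives the rest of (2). ∎

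### 5.2. Multiplier and solution set

From now on, the hypotheses of Theorem 7 are in force, and $\mathcal S$ denotes the solution set of (1). With $x_*,\xi_*$ from Assumption 4, define

$$\begin{aligned}
y_*&:=-\lambda(\nabla f(x_*)+\xi_*),\qquad c(x):=\langle y_*,x-x_*\rangle,\\
G(x)&:=\lambda[g(x)-g(x_*)-\langle\xi_*,x-x_*\rangle],\\
H_0(x)&:=\lambda[f(x)-f(x_*)-\langle\nabla f(x_*),x-x_*\rangle],\qquad H:=H_0+\gamma\varphi .
\end{aligned}$$

The functions $G,H_0,H$ are convex and nonnegative, and

$$\lambda[F(x)-F(x_*)]=G(x)+H_0(x)-c(x).\tag{7}$$

**Lemma 10.** There is $\rho_1\ge0$ such that

$$c(z)\le\rho_1\big(\sqrt{\varphi(z)}+\varphi(z)\big),\qquad\forall z\in\mathcal X.\tag{8}$$

Moreover, $x_*\in\mathcal S$, the functions $G,H,c$ vanish on $\mathcal S$, and every point of $\mathcal S$ solves the VIP.

*Proof.* First let $\varphi(z)\le1$, and put $k(r):=\varphi(x_*+r(z-x_*))$ for $r\in(0,1]$. Convexity gives $k(r)\le r$, so (T2) yields $rk'(r)\ge(2-\omega(r))k(r)$. Hence, the locally absolutely continuous function

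$$r\mapsto r^{-2}k(r)\exp\int_0^r\frac{\omega(s)}s\,ds$$

is nondecreasing. With $\Omega:=\int_0^1\omega(s)\,ds/s$, it follows that $k(r)\le r^2e^\Omega\varphi(z)$. For small $r$, Assumption 4 gives $rc(z)\le\lambda\rho\sqrt{k(r)}$. Therefore $c(z)\le\rho_1\sqrt{\varphi(z)}$, where $\rho_1:=\lambda\rho e^{\Omega/2}$.

If $\varphi(z)>1$, apply this bound at $x_*+(z-x_*)/\varphi(z)$, where $\varphi\le1$. This gives $c(z)\le\rho_1\varphi(z)$ and proves (8).

By (8), $c\le0$ on $\operatorname{Fix}T$. Thus (7) shows that $x_*\in\mathcal S$, and that $G(w)=H_0(w)=c(w)=0$ for all $w\in\mathcal S$. Such a $w$ minimizes both $G$ and $H_0$, so $\xi_*\in\partial g(w)$ and $\nabla f(w)=\nabla f(x_*)$. Finally, $\lambda\langle\nabla f(w)+\xi_*,w'-w\rangle=-c(w')\ge0$ for all $w'\in\operatorname{Fix}T$. ∎

### 5.3. An energy inequality

Put $b:=\beta\sigma$ and $\ell_0:=\lambda L+\gamma\sigma$. The gradient of $H$ is $\ell_0$-Lipschitz, and (6) states that $b+\ell_0<2$. Fix $\ell\in(\ell_0,2-b)$ and set $\kappa:=(b+\ell)/2\in(0,1)$. The Cauchy–Schwarz inequality gives

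$$\frac{\|u+v\|^2}{4\kappa}\le\frac{\|u\|^2}{2\ell}+\frac{\|v\|^2}{2b},\qquad\forall u,v\in\mathcal X.\tag{9}$$

For $n\ge0$, define

$$h_n:=\nabla H(x_n),\quad p_n:=y_n-y_*,\quad r_n:=h_n+p_n,\quad e_{n+1}:=x_{n+1/2}-x_{n+1}-\lambda\xi_* .$$

Steps (4b) and (4c) then read

$$x_{n+1}=x_n-r_n-e_{n+1},\qquad e_{n+1}\in\partial G(x_{n+1}).\tag{10}$$

Further, let

$$B_n:=\frac{\|y_n\|^2}{2b},\qquad A_n:=\beta t_n^2\varphi(z_n)-B_n .$$

By (3), $A_n\ge0$. Finally, set

$$V_n:=\Big(1+\frac1{t_n}\Big)A_n+B_n-t_nc(z_n),\qquad
\delta_n:=\frac{\min\{A_n,\ \omega(\varphi(z_n))(A_n+B_n)\}}{t_n},$$

and $\bar x_n:=\frac32x_n-\frac12x_{n-1}$ for $n\ge1$.

**Lemma 11.** For $n\ge1$ and $w\in\mathcal S$,

$$\langle p_n,\bar x_n-w\rangle\ge V_n-V_{n-1}+\frac{\|p_n-p_{n-1}\|^2}{2b}-\delta_n.\tag{11}$$

*Proof.* Write $t:=t_{n-1}$ and $t':=t_n=t+1$. By (4d), $\bar x_n=t'z_n-tz_{n-1}$, so $t(z_{n-1}-z_n)=z_n-\bar x_n$. Apply Fact 1 to $\varphi$ with $x=z_{n-1}$ and $x'=z_n$, and multiply by $\beta tt'$:

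$$\Big(1+\frac1t\Big)(A_{n-1}+B_{n-1})\ge\Big(1-\frac1{t'}\Big)(A_n+B_n)+\langle y_n,z_n-\bar x_n\rangle+\frac{tt'}{2b}\Big\|\frac{y_{n-1}}t-\frac{y_n}{t'}\Big\|^2 .$$

Expanding the square shows that the last term equals

$$\frac{\|y_n-y_{n-1}\|^2}{2b}+\frac{B_{n-1}}t-\frac{B_n}{t'} .$$

By (3), $t'\langle y_n,z_n-w\rangle\ge A_n+2B_n$. By (T2), the same quantity is at least $[2-\omega(\varphi(z_n))](A_n+B_n)$. Together, these bounds give

$$\langle y_n,z_n-w\rangle\ge\frac2{t'}(A_n+B_n)-\delta_n .$$

Substituting and rearranging yields

$$\langle y_n,\bar x_n-w\rangle\ge\Big[\Big(1+\frac1{t'}\Big)A_n+B_n\Big]-\Big[\Big(1+\frac1t\Big)A_{n-1}+B_{n-1}\Big]+\frac{\|y_n-y_{n-1}\|^2}{2b}-\delta_n .$$

Since $c$ is affine and $c(w)=0$, one has $\langle y_*,\bar x_n-w\rangle=t'c(z_n)-tc(z_{n-1})$. Subtracting this identity proves (11). ∎

For $n\ge0$ and $w\in\mathcal S$, define the energy

$$E_n(w):=\tfrac12\|x_{n+1}-w\|^2+R_n,$$
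$$R_n:=\tfrac14\|e_{n+1}\|^2-\tfrac14\|r_n\|^2+V_n+\tfrac12H(x_n)+\tfrac1{2\ell}\|h_n\|^2 .$$

Note that $R_n$ does not depend on $w$.

**Lemma 12.** For $n\ge1$ and $w\in\mathcal S$,

$$E_n(w)+D_n\le E_{n-1}(w)+\delta_n,\tag{12}$$

where

$$D_n:=\tfrac12G(x_n)+\Big(1-\frac{\ell_0}\ell\Big)H(x_n)+\tfrac14\|e_{n+1}-e_n\|^2+\frac{1-\kappa}{4\kappa}\|r_n-r_{n-1}\|^2 .$$

*Proof.* Since $G(w)=0$, the subgradient inequality gives

$$\langle e_{n+1},x_{n+1}-w\rangle\ge G(x_{n+1}),\qquad\langle e_n,x_n-x_{n+1}\rangle\ge G(x_n)-G(x_{n+1}).$$

As $G\ge0$, it follows that

$$\langle e_{n+1},x_{n+1}-w\rangle+\tfrac12\langle e_n,x_n-x_{n+1}\rangle\ge\tfrac12G(x_n).\tag{13}$$

Next, $H(w)=0$ and $\nabla H(w)=0$. Hence $\ell_0\langle h_n,x_n-w\rangle\ge\|h_n\|^2$, which is trivial if $\ell_0=0$, and $\langle h_n,x_n-w\rangle\ge H(x_n)$. Combining the two gives

$$\langle h_n,x_n-w\rangle\ge\tfrac1\ell\|h_n\|^2+\big(1-\tfrac{\ell_0}\ell\big)H(x_n).$$

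Fact 1 also gives

$$\tfrac12\langle h_n,x_n-x_{n-1}\rangle\ge\tfrac12[H(x_n)-H(x_{n-1})]+\tfrac1{4\ell}\|h_n-h_{n-1}\|^2 .$$

Add these two inequalities, and use $\|h_n\|^2\ge\frac12(\|h_n\|^2-\|h_{n-1}\|^2)+\frac14\|h_n-h_{n-1}\|^2$:

$$\begin{aligned}
\langle h_n,\bar x_n-w\rangle\ge{}&\big(1-\tfrac{\ell_0}\ell\big)H(x_n)+\tfrac12[H(x_n)-H(x_{n-1})]\\
&+\tfrac1{2\ell}\big(\|h_n\|^2-\|h_{n-1}\|^2+\|h_n-h_{n-1}\|^2\big).
\end{aligned}\tag{14}$$

By (10), $\bar x_n=x_n-\frac12(r_{n-1}+e_n)$ and $x_n-x_{n+1}=r_n+e_{n+1}$. The left-hand sides of (11), (13) and (14) therefore sum to

$$\begin{aligned}
&\langle r_n+e_{n+1},x_n-w\rangle-\tfrac12\langle r_n,r_{n-1}\rangle-\langle e_{n+1},r_n+e_{n+1}\rangle+\tfrac12\langle e_n,e_{n+1}\rangle\\
&\quad=\tfrac12\|x_n-w\|^2-\tfrac12\|x_{n+1}-w\|^2+\tfrac12\langle r_n,r_n-r_{n-1}\rangle-\tfrac12\langle e_{n+1},e_{n+1}-e_n\rangle .
\end{aligned}$$

Expand the last two terms by $2\langle u,u-v\rangle=\|u\|^2-\|v\|^2+\|u-v\|^2$. In the sum of the right-hand sides, use (9) in the form

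$$\frac{\|h_n-h_{n-1}\|^2}{2\ell}+\frac{\|p_n-p_{n-1}\|^2}{2b}\ge\frac{\|r_n-r_{n-1}\|^2}{4\kappa}.$$

Collecting terms gives (12). ∎

### 5.4. Boundedness

The two entries of the minimum in $\delta_n$ are used in turn. The first forces $\varphi(z_n)$ to decay polynomially, and the second then makes $(\delta_n)$ summable.

**Lemma 13.** The sequences $(x_n)$, $(t_n^2\varphi(z_n))$ and $(t_nc(z_n))$ are bounded. Moreover, $\sum_nD_n<\infty$, and $(E_n(w))$ converges for every $w\in\mathcal S$.

*Proof.* Let $\varepsilon:=(1-\kappa)/4$. Recall that $A_n+B_n=\beta t_n^2\varphi(z_n)$. By (8) and Young's inequality, there are $n_0$ and $C_1$ such that, for $n\ge n_0$,

$$t_nc(z_n)\le\rho_1\sqrt{\frac{A_n+B_n}\beta}+\rho_1\frac{A_n+B_n}{\beta t_n}\le\varepsilon(A_n+B_n)+C_1 .\tag{15}$$

By (9) and Young's inequality, there is $C_2$ such that

$$\tfrac14\|r_n\|^2\le\kappa\Big(\frac{\|h_n\|^2}{2\ell}+\frac{\|y_n-y_*\|^2}{2b}\Big)\le\frac{\|h_n\|^2}{2\ell}+(\kappa+\varepsilon)B_n+C_2 .\tag{16}$$

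Set $\bar E_n:=E_n(x_*)+C_1+C_2$. Since $1-\varepsilon\ge3/4$ and $1-\kappa-2\varepsilon=2\varepsilon$,

$$\bar E_n\ge\tfrac12\|x_{n+1}-x_*\|^2+\tfrac34A_n+2\varepsilon B_n,\qquad n\ge n_0.\tag{17}$$

In particular, $A_n\le\frac43\bar E_n$ and $A_n+B_n\le\bar E_n/(2\varepsilon)$.

Using $\delta_n\le A_n/t_n$ in (12) gives $\big(1-\frac4{3t_n}\big)\bar E_n\le\bar E_{n-1}$ for $n>n_0$. Hence $\bar E_n=O(n^{4/3})$. Consequently, $\varphi(z_n)\le C_3n^{-2/3}$ for some $C_3>0$ and all $n\ge1$.

The other bound on $\delta_n$ now gives, for $n>n_0$,

$$\delta_n\le\eta_n\bar E_n,\qquad\eta_n:=\frac{\omega(C_3n^{-2/3})}{2\varepsilon n}.$$

The integral test shows that $\sum_n\eta_n<\infty$, because

$$\int_1^\infty\omega(C_3s^{-2/3})\frac{ds}s=\frac32\int_0^{C_3}\omega(r)\frac{dr}r<\infty .$$

By (12), $(1-\eta_n)\bar E_n\le\bar E_{n-1}$. Therefore $(\bar E_n)$ is bounded and $\sum_n\delta_n<\infty$. By (17), $(x_n)$, $(A_n)$ and $(B_n)$ are bounded.

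The sequence $(t_nc(z_n))$ is bounded above by (15). It is bounded below because (16) gives $E_n(x_*)\ge-t_nc(z_n)-C_2$.

Finally, (17) shows that $(R_n)$ is bounded below, and so is $(E_n(w))$ for each $w\in\mathcal S$. By (12), the sequence $E_n(w)+\sum_{\nu>n}\delta_\nu$ decreases by at least $D_n\ge0$ at step $n$. This proves the last two claims. ∎

### 5.5. Proof of Theorem 7

(i) Lemma 13 gives $\varphi(z_n)=O(n^{-2})$ and $c(z_n)=O(1/n)$. By (3), $\|z_n-Tz_n\|=O(1/n)$. By (5), Jensen's inequality and $\sum_nD_n<\infty$,

$$0\le(G+H_0)(z_n)\le\frac3{2t_n}\sum_{\nu\ge1}(G+H)(x_\nu)=O(1/n),\qquad n\ge1.$$

Now (7) yields $|F(z_n)-F_*|=O(1/n)$.

The sequence $(z_n)$ is bounded by (5). Since $\varphi$ and $F$ are weakly lower semicontinuous, all of its weak cluster points lie in $\mathcal S$.

For $w,w'\in\mathcal S$, the difference $E_n(w)-E_n(w')$ converges, and $R_n$ cancels in it. Hence

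$$\lim_n\langle x_n,w-w'\rangle\ \text{ exists for all }w,w'\in\mathcal S.\tag{18}$$

By (5), the same holds with $z_n$ in place of $x_n$. If $w,w'$ are weak cluster points of $(z_n)$, it follows that $\langle w,w-w'\rangle=\langle w',w-w'\rangle$, so $w=w'$. Thus $(z_n)$ converges weakly to some $x_\infty\in\mathcal S$, which solves the VIP by Lemma 10.

(ii) Now $\gamma>0$, so $\varphi\le H/\gamma$. Lemma 13 gives $\sum_n\varphi(x_n)<\infty$ and $(G+H_0)(x_n)\to0$. By (3), $\sum_n\|x_n-Tx_n\|^2<\infty$.

The next step is to show that $c_n:=c(x_n)\to0$. This is a complementary-slackness property, which for non-affine constraints does not follow from feasibility. By (5) and Lemma 13, the partial sums

$$\sum_{\nu=1}^nc_\nu=t_nc(z_n)-\tfrac12c_n$$

are bounded in modulus by some $M$. By (10) and $D_n\to0$,

$$x_{n+1}-2x_n+x_{n-1}=-(r_n-r_{n-1})-(e_{n+1}-e_n)\to0 .$$

So the second differences of $(c_n)$ tend to zero. For fixed $j$, the quantity $c_{n+j}+c_{n-j}-2c_n$ is a fixed finite linear combination of such differences, and it also tends to zero. Hence, for every fixed $k\ge1$,

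$$\sum_{j=-k}^kc_{n+j}-(2k+1)c_n\to0 .$$

The sum has modulus at most $2M$, so $\limsup_n|c_n|\le2M/(2k+1)$. Letting $k\to\infty$ gives $c_n\to0$.

By (7), $F(x_n)\to F_*$. Together with $\varphi(x_n)\to0$, this places every weak cluster point of the bounded sequence $(x_n)$ in $\mathcal S$. By (18), there is only one such point, so $(x_n)$ converges weakly. By (5), its limit is $x_\infty$. ∎
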